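# Second-Order Sum Capacity of a Mode Rotation Model for Space-Division Multiplexing at Large Dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract**—The correlated rotation-and-additive noise (CRAN) model of space-division multiplexing is studied as an interference channel in which each wavelength is rotated by the codewords of its neighbors. We consider strong coupling, a symmetric ring of wavelengths, rotations caused by two-pulse collisions, and white Gaussian additive noise. Fix the number $S$ of spatial modes, the signal-to-noise ratio (SNR), and the nonlinear phase. As the walk-off $L$ grows, the sum capacity per channel is $\log(1+\mathrm{SNR})-\Delta/L+o(1/L)$, where $\Delta$ is an explicit integral. The converse applies to all codes. Shaped inputs with minimum distance decoding, which tracks none of the $4S^2$ rotation processes, achieve a smaller $\Delta$ than i.i.d. Gaussian inputs with ideal tracking. For ideal distributed amplification, the ratio of the optimal $\Delta$ to that of i.i.d. Gaussian inputs tends to $8/(3\pi)$ at high SNR, for every $S$.

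## I. Introduction

Space-division multiplexing (SDM) with $S$ spatial modes provides $2S$ complex-alphabet channels per wavelength. With wavelength division multiplexing (WDM), the Kerr effect rotates these channels into one another. García-Gómez and Kramer [1] describe the rotation by a Hermitian matrix with $4S^2$ hidden real processes, and they track it with particle filters. Their rates are for independent and identically distributed (i.i.d.) Gaussian inputs, and they are compared with the upper bound $\log(1+\mathrm{SNR})$ of [2]. The scaling with $S$ is studied in [3], [4].

The hidden processes are functions of other users' codewords. One may thus pay for them at the receiver, by tracking, or at the transmitter, by choosing codewords that cause less rotation. We ask how the work should be divided, and what loss remains when both are done optimally.

Both approaches have been studied, mainly for one spatial mode. Tracking gives the lower bounds of [5]. Nonlinear shaping is treated in [6] and is explained by lowpass filtering of the symbol energies in [7], [8]. Sequence selection gives the lower bounds of [9]. Simulations show that phase recovery removes most of the gain of short-block shaping [10], but not that of sequence selection [11]. For WDM interference channels, [12] determines high-power pre-logs, and [13], [14] give outer bounds based on single-user capacities. To our knowledge, no converse has shown how much shaping can add to tracking at finite SNR.

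We answer the question in the limit of large dispersion, for a symmetric network with the two-pulse collision terms of [1]. The result is the exact first correction to $\log(1+\mathrm{SNR})$. The proof reduces the nonlinear channel to a linear Gaussian problem for the matrices $xx^H$ and solves that problem at every interference strength.

*Notation:* Logarithms are natural and $j=\sqrt{-1}$. Let $N=2S$. The Hermitian $N\times N$ matrices form a real Euclidean space $\mathbb H$ of dimension $N^2$, with inner product $\langle A,B\rangle=\operatorname{tr}(AB)$ and norm $|\cdot|$. We write $h(\cdot)$ for differential entropy, $D(\cdot\|\cdot)$ for divergence, and $\mathcal N$ for the standard Gaussian law on a real Euclidean space. The letter $W$ denotes a vector with law $\mathcal N$.

## II. SDM-CRAN Network

Consider $K$ WDM users, indexed by $i$ modulo $K$. User $i$ is disturbed by the users $i+c$, $c\in\mathcal C$, where the elements of $\mathcal C$ are nonzero and distinct modulo $K$. All users thus have the same neighborhood. User $i$ sends $x_{i,m}\in\mathbb C^N$ at time $m$, and its receiver sees

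$$y_{i,m}=U_{i,m}x_{i,m}+z_{i,m},\qquad U_{i,m}=\exp(jJ_{i,m}) \tag{1}$$

where the noise entries are i.i.d. circularly-symmetric complex Gaussian (CSCG) with unit variance. Let $\rho>0$ be the SNR. The rotation is generated by

$$J_{i,m}=\frac{\phi}{L}\sum_{c\in\mathcal C}\sum_k h_c(k/L)\,\mathcal A(q_{i+c,m+k}) \tag{2}$$

where $q_{i,m}=x_{i,m}x_{i,m}^H/\rho-\mathbf I$ and $\mathcal A(B)=B+\operatorname{tr}(B)\mathbf I$. The nonlinear phase is $\phi>0$, and the integer $L$ is the walk-off in symbols. The real functions $h_c$ have bounded variation, vanish outside $[-\Lambda,\Lambda]$, and are not all zero almost everywhere.

Equation (2) is the strong-coupling matrix of [1, Sec. IV] with its mean removed. We keep the two-pulse collision coefficients $X_{c;0,k,k}$, in their large-dispersion form [15]. In the notation of [1], we have $\phi=\gamma\kappa\mathcal P\mathcal L$ and $L=|\beta_2\Omega_1|\mathcal L/T$. Ideal distributed amplification (IDA) has $h_c(t)=1/|c|$ for $0<t/c\le1$, and $h_c(t)=0$ otherwise. Gaussian inputs then give the triangular covariances of [1, Sec. IV-B]. Unlike [1], we take the additive noise to be white and independent of the inputs.

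The users have independent messages and do not cooperate. Codewords have length $n$ and energy at most $nN\rho$, and all other symbols are zero. Let $\mathsf{Cap}(L)$ be the sum capacity divided by $KN$.

## III. Sum Capacity

Define $\alpha=\rho/(1+\rho)$, $\theta=1-\alpha^2$, $a=2\rho\phi^2$, and

$$G(f)=\sum_{c\in\mathcal C}\Big|\int h_c(t)e^{j2\pi ft}\,dt\Big|^2 .$$

Let $E_1,\dots,E_{N^2}$ be an orthonormal basis of $\mathbb H$ with $E_{N^2}=\mathbf I/\sqrt N$. The map $\mathcal A$ fixes the traceless matrices and multiplies $E_{N^2}$ by $N+1$. Accordingly, set $a_r=a$ for $r<N^2$ and $a_{N^2}=(N+1)^2a$.

For $0\le s\le1$, define

$$d(s)=\tfrac12(v-1-\log v),\qquad v=\theta+\alpha^2s .$$

We need three functions of $g\ge0$:

$$\begin{aligned}
\psi_{\rm opt}(g)&=\min_{0\le s\le1}\big[d(s)+\tfrac12\log(1+gs)\big]\\
\psi_{\rm md}(g)&=\min_{0\le s\le1}\big[d(s)+\tfrac12gs\big]\\
\psi_{\rm iid}(g)&=\tfrac12\log(1+g).
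\end{aligned}\tag{3}$$

Each is at most $g/2$ and gives a finite loss coefficient

$$\Delta_\bullet=\frac1N\sum_{r=1}^{N^2}\int_{-\infty}^{\infty}\psi_\bullet\big(a_rG(f)\big)\,df. \tag{4}$$

**Theorem 1.** Consider the network (1)–(2). Let $L\to\infty$ with all other parameters fixed.

(a) We have
$$\mathsf{Cap}(L)=\log(1+\rho)-\Delta_{\rm opt}/L+o(1/L).$$

(b) If all users have i.i.d. CSCG inputs of variance $\rho$, then the mutual information rate per channel is $\log(1+\rho)-\Delta_{\rm iid}/L+o(1/L)$.

(c) With minimum Euclidean distance decoding, all users can simultaneously achieve $\log(1+\rho)-\Delta_{\rm md}/L-o(1/L)$ per channel. Moreover, $\Delta_{\rm opt}\le\Delta_{\rm md}<\Delta_{\rm iid}$.

The variable $s$ is the power spectral density of the process $\langle E_r,q_{i,m}\rangle$ at frequency $f/L$. I.i.d. Gaussian inputs have $s=1$. Lowering $s$ costs the transmitter $d(s)$, and tracking the remaining rotation costs $\frac12\log(1+gs)$.

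The strict inequality in (c) follows by choosing $s=1/(1+g)$. For $g>0$ we have $s<v<1$, so that

$$\psi_{\rm md}(g)<\tfrac12(s-1-\log s+gs)=\psi_{\rm iid}(g).$$

At $\alpha=1$ the two functions coincide. Shaping alone and tracking alone are thus equally effective at high SNR, which agrees with the observations in [10].

### A. Optimal Spectrum

Let $\lambda=g/\alpha^2$ and $w=1-\theta\lambda$, so that $1+gs=w+\lambda v$. Twice the derivative in $v$ of the first objective in (3) is $1-w/[v(w+\lambda v)]$. Define $g_0=\alpha^4/\theta$.

For $g>g_0$ we have $w<\theta$, and the derivative is positive. The optimum is an exact spectral notch, $s=0$.

For $g\le g_0$ we have $w\ge\theta$. The derivative increases with $v$ and vanishes at a point of $[\theta,1]$, where

$$\lambda v^2=w(1-v),\qquad w+\lambda v=\frac wv,\qquad v=\frac{2}{1+\sqrt{1+4\lambda/w}}. \tag{5}$$

This point is $v=\theta$ at $g=g_0$. Hence $\psi_{\rm opt}(g)=\psi_{\rm opt}(\min(g,g_0))$.

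### B. High SNR

For IDA we have $G(f)=\Pi(f)/f^2$, where $\Pi(f)=\sum_c\sin^2(\pi cf)/(\pi c)^2$. Let $\bar\Pi=\int_0^1\sqrt{\Pi(f)}\,df$.

**Corollary 1.** For IDA, fixed $\phi$, and $\rho\to\infty$, we have

$$\Delta_{\rm opt}\sim\tfrac83(2S+1)\bar\Pi\,\phi\sqrt{2\rho},\qquad \Delta_{\rm iid}\sim\pi(2S+1)\bar\Pi\,\phi\sqrt{2\rho}. \tag{6}$$

In particular, $\Delta_{\rm opt}/\Delta_{\rm iid}\to8/(3\pi)\approx0.849$.

*Proof.* As $\rho\to\infty$, the function $\psi_{\rm opt}$ converges locally uniformly to its version with $\alpha=1$, and it is dominated by $\psi_{\rm iid}$. Substitute $f=\sqrt{a_r}\,x$ in (4) and average over the period of $\Pi$. The $r$-th integral is asymptotic to

$$2\bar\Pi\sqrt{a_r}\int_0^\infty\psi(x^{-2})\,dx=2\bar\Pi\sqrt{a_r}\int_0^\infty g^{-1/2}\psi'(g)\,dg .$$

The last integral is $\pi/2$ for $\psi_{\rm iid}$. For $\psi_{\rm opt}$ with $\alpha=1$, (5) gives $g=(1-v)/v^2$ and $\psi'=v^2/2$. The integral is then $\frac12\int_0^1(2-v)(1-v)^{-1/2}dv=4/3$. Finally, $\sum_r\sqrt{a_r}=N(N+1)\sqrt a$. ∎

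## IV. Gaussian Channel Inequalities

For a random vector $A\in\mathbb R^p$ with finite variance, let $\mathcal I(A)=I(A;A+W)$ and $\mathcal I(A|F)=I(A;A+W|F)$, where $W$ is independent of $(A,F)$. The next lemma plays the role of the entropy continuity bounds of [16].

**Lemma 1.** The following hold, also when conditioned on a further variable.

(a) $\mathcal I(A)\le\frac12\log\det(\mathbf I+\operatorname{Cov}A)\le\frac12\mathbb E|A|^2$.

(b) $\mathcal I(BA)\le\mathcal I(B'A)$ if $B^TB\preceq B'^TB'$, and $\mathcal I(\sqrt tA)\ge t\,\mathcal I(A)$ if $0\le t\le1$.

(c) $\mathcal I(A|F)\le\mathcal I(A)\le\mathcal I(A|F)+H(F)$.

(d) $\sqrt{\mathcal I(A+A')}\le\sqrt{\mathcal I(A)}+\sqrt{\mathcal I(A')}$, even if $A$ and $A'$ are dependent.

(e) For each $\epsilon>0$ there is a $C_\epsilon$ with $\mathcal I(A)\le\epsilon p+C_\epsilon\sum_k\mathbb E|A_k|$.

*Proof.* Parts (a)–(c) follow from maximum entropy, data processing, concavity in the SNR [17], and the chain rule.

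For (d), write the noise as $\sqrt tW_1+\sqrt{1-t}\,W_2$ and reveal both $A+\sqrt tW_1$ and $A'+\sqrt{1-t}\,W_2$. By (b), this gives $\mathcal I(A+A')\le\mathcal I(A)/t+\mathcal I(A')/(1-t)$. Now optimize $t$.

For (e), use $\mathcal I(A)\le\sum_k\mathcal I(A_k)$. Bound each term with an auxiliary output law that mixes $\mathcal N$, with weight $e^{-\epsilon}$, and a Laplace law. The divergence given $A_k=x$ is at most $\epsilon+x^2/2$, and also at most $C'_\epsilon+|x|$. Use the first bound for $|x|\le1$ and the second otherwise. ∎

The second lemma solves the linear problem. It is related to the worst-case noise lemma [18] and to the inequalities of [19]. The proof uses the Fisher information argument of Stam and Blachman [20].

**Lemma 2.** Let $\xi_1,\dots,\xi_K\in\mathbb R^p$ be independent with finite variance. Let $T_i=\alpha\xi_i+\sqrt\theta\,W_i$, with independent $W_i$. Let $B_c$, $c\in\mathcal C$, be commuting real normal matrices, and let $\mathbf G=\sum_cB_cB_c^T$. Then

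$$\sum_i\Big[D(T_i\|\mathcal N)+\mathcal I\Big(\sum_cB_c\,\xi_{i+c}\Big)\Big]\ge K\operatorname{tr}\psi_{\rm opt}(\mathbf G). \tag{7}$$

*Proof.* Centering the $\xi_i$ does not increase the left side. Neither does multiplying all $B_c$ by the contraction $\min(1,g_0/\mathbf G)^{1/2}$, and this leaves the right side unchanged. We may thus assume zero means and $\mathbf G\preceq g_0\mathbf I$. Regard $\lambda$, $w$, and $v$ in (5) as functions of $\mathbf G$. They commute with the $B_c$.

Since $\theta\lambda+w=\mathbf I$, the vector $\sum_cB_c\xi_{i+c}+W$ has the same law as $\alpha^{-1}\sum_cB_cT_{i+c}+w^{1/2}W$. Put $\Sigma=w+\lambda v$ and $\tilde T_i=v^{-1/2}T_i$. Multiplying by $\Sigma^{-1/2}$ gives

$$\tilde Y_i=\sum_cA_c\tilde T_{i+c}+v^{1/2}W,\qquad A_c=\alpha^{-1}\Sigma^{-1/2}B_cv^{1/2}.$$

By (5), we have $\sum_cA_cA_c^T=\sum_cA_c^TA_c=\mathbf I-v$. The two terms in (7) are

$$\begin{aligned}
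D(T_i\|\mathcal N)&=D(\tilde T_i\|\mathcal N)-\tfrac12\log\det v-\tfrac12\mathbb E\big[\tilde T_i^T(\mathbf I-v)\tilde T_i\big]\\
\mathcal I\Big(\sum_cB_c\xi_{i+c}\Big)&=-D(\tilde Y_i\|\mathcal N)+\tfrac12\log\det\Sigma+\tfrac12\big(\mathbb E|\tilde Y_i|^2-p\big).
\end{aligned}$$

Independence gives $\sum_i\mathbb E|\tilde Y_i|^2=\sum_i\mathbb E[\tilde T_i^T(\mathbf I-v)\tilde T_i]+K\operatorname{tr}v$. The quadratic terms therefore cancel in the sum over $i$, and the constants add up to $K\operatorname{tr}\psi_{\rm opt}(\mathbf G)$. It remains to prove

$$\sum_iD(\tilde Y_i\|\mathcal N)\le\sum_iD(\tilde T_i\|\mathcal N). \tag{8}$$

Evolve all vectors by the Ornstein–Uhlenbeck flow $A\mapsto e^{-t}A+\sqrt{1-e^{-2t}}\,W$. The matrix $[(A_c)_c,\,v^{1/2}]$ has orthonormal rows, so the flow preserves the linear relation that defines $\tilde Y_i$.

At time $t$, let $\varrho_i$ be the relative score of $\tilde T_i$, i.e., the gradient of its log-density with respect to $\mathcal N$, evaluated at $\tilde T_i$. The $\varrho_i$ are independent and have zero mean. The relative score of $\tilde Y_i$ is $\varrho_i'=\mathbb E[\sum_cA_c\varrho_{i+c}\,|\,\tilde Y_i]$. Hence

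$$\sum_i\mathbb E|\varrho_i'|^2\le\sum_i\sum_c\mathbb E|A_c\varrho_{i+c}|^2=\sum_i\mathbb E\big[\varrho_i^T(\mathbf I-v)\varrho_i\big]\le\sum_i\mathbb E|\varrho_i|^2 .$$

Integrating over $t$ gives (8) by de Bruijn's identity, $D(\tilde T_i\|\mathcal N)=\int_0^\infty\mathbb E|\varrho_i|^2dt$. ∎

## V. Converse

Let the independent inputs $X_1,\dots,X_K$ be uniformly drawn codewords or i.i.d. CSCG sequences. Fix $0<\delta_0<1/2$ and $R>1$, and put $\ell=\lceil\delta_0L\rceil$ and $\delta=\ell/L$. Append $O(L)$ zeros so that time may be taken modulo $n$ and $n=M\ell$. This does not affect rates as $n\to\infty$. Note that $n/L=\delta M$.

Constants $C$ depend only on the fixed channel parameters, and constants $C_\delta$ may also depend on $\delta_0$. We write $\eta$ for any term that vanishes, uniformly over the inputs, when $n$, $L$, and $R$ tend to infinity in this order.

By Fano's inequality, we must bound the deficits $\Xi_i=nN\log(1+\rho)-I(X_i;Y_i)$ from below. Let $\mathsf Q$ be the i.i.d. CSCG law with variance $1+\rho$, and let $I_i=I((X_{i'})_{i'\ne i};Y_i|X_i)$. The power constraint gives

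$$\Xi_i\ge D(Y_i\|\mathsf Q)+I_i. \tag{9}$$

Let $V_{i,m}=U_{i,m}^Hy_{i,m}=x_{i,m}+z'_{i,m}$. The noise $z'$ is i.i.d. CSCG and independent of all inputs, so $V_i$ is independent of the other users' inputs. Revealing those inputs to receiver $i$ gives $\Xi_i\ge D(V_i\|\mathsf Q)$.

We may assume $\sum_i\Xi_i\le KN\Delta_{\rm iid}\,n/L$, since otherwise there is nothing to prove. Thus

$$I_i\le C\delta M,\qquad D(V_i\|\mathsf Q)\le C\delta M. \tag{10}$$

### A. Block Statistics

Divide time into $M$ blocks $b$ of length $\ell$. Define $\xi_{i,b}=\ell^{-1/2}\sum_{m\in b}q_{i,m}$. Let $\omega_{i,b}$ be the largest norm of the initial partial sums in this expression, including the factor $\ell^{-1/2}$. Let $\tilde\xi_{i,b}=\xi_{i,b}\mathbf 1\{\omega_{i,b}\le R\}$ and $\mu(t)=\min(t^2,\sqrt\ell\,t)$. We claim that

$$\sum_b\mathbb E\,\mu(\omega_{i,b})\le CM. \tag{11}$$

To see this, let $r_m=V_{i,m}V_{i,m}^H/(1+\rho)-\mathbf I$, and define $\omega_b^V$ like $\omega_{i,b}$ with $r_m$ in place of $q_{i,m}$. Diagonalizing $A\in\mathbb H$ shows that

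$$\log\mathbb E_{\mathsf Q}\,e^{\langle A,r_m\rangle}\le|A|^2\quad\text{for }|A|\le1/2. \tag{12}$$

Doob's inequality, applied to each coordinate, gives $\mathsf Q(\omega_b^V>t)\le2N^2e^{-\mu(t)/(4N^2)}$. The Donsker–Varadhan inequality $\mathbb Ef\le D(V_i\|\mathsf Q)+\log\mathbb E_{\mathsf Q}e^f$, with $f=\sum_b\mu(\omega_b^V)/(8N^2)$, now gives $\sum_b\mathbb E\mu(\omega_b^V)\le CM$.

Finally, $\mathbb E[r_m|X_i]=\alpha q_{i,m}$, and $\mu$ is within a factor of two of the convex increasing function that equals $t^2$ up to $\sqrt\ell$ and is affine thereafter. Jensen's inequality proves (11).

For $\ell\ge R^2$, (11) implies

$$\sum_b\mathbb E|\tilde\xi_{i,b}|^2\le CM,\quad \sum_b\Pr(\omega_{i,b}>R)\le\frac{CM}{R^2},\quad \sum_b\mathbb E|\xi_{i,b}-\tilde\xi_{i,b}|\le\frac{CM}{R}. \tag{13}$$

Next, approximate the rotation in block $b$ by

$$\bar J_{i,b}=\frac{\phi\sqrt\ell}{L}\sum_{c,k}h_c(k\delta)\,\mathcal A(\xi_{i+c,b+k}).$$

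Summation by parts within each block gives, for $m\in b$,

$$|J_{i,m}-\bar J_{i,b}|\le\frac{\sqrt\ell}{L}\sum_{c,k}t_{c,k}\,\omega_{i+c,b+k} \tag{14}$$

where $t_{c,k}$ is a constant times the variation of $h_c$ on $[(k-1)\delta,(k+1)\delta]$. In particular, $\sum_{c,k}t_{c,k}\le C$. Call $(i',b')$ a *neighbor* of $b$ if $|b'-b|\le\Lambda/\delta+1$, where $i'$ is any user. We then have

$$\max_{m\in b}|J_{i,m}|\le C\ell^{-1/2}\sum_{\text{neighbors of }b}\omega_{i',b'}. \tag{15}$$

### B. Output Entropy

**Lemma 3.** Let $T_i=\alpha\tilde\xi_i+\sqrt\theta\,W_i\in\mathbb H^M$. Then $D(Y_i\|\mathsf Q)\ge D(T_i\|\mathcal N)-\eta M$.

*Proof.* We drop the index $i$. Define

$$\zeta_b=\ell^{-1/2}\sum_{m\in b}\Big(\frac{y_my_m^H}{1+\rho}-\mathbf I\Big),\qquad \zeta_b^V=\ell^{-1/2}\sum_{m\in b}r_m .$$

*Removing the rotation.* Let $\epsilon_b\le2$ be the largest operator norm of $U_m-\mathbf I$ in block $b$. By (15) and (11), we have $\sum_b\mathbb E\epsilon_b^2\le C_\delta M/\ell$. For $|A|=1$,

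$$\langle A,\zeta_b-\zeta_b^V\rangle=\ell^{-1/2}\sum_{m\in b}\langle U_m^HAU_m-A,\,r_m\rangle$$

and each coefficient has norm at most $2\epsilon_b$. Condition on the other users' inputs, which fixes the $U_m$ without changing the law of $V$. By (12), applied to the $2N^2$ signed coordinates,

$$\mathbb E_{\mathsf Q}\exp\Big(\frac{\sqrt\ell}{8N}|\zeta_b-\zeta_b^V|\Big)\le2N^2e^{\ell\epsilon_b^2/16}.$$

The Donsker–Varadhan inequality and (10) give $\sum_b\mathbb E|\zeta_b-\zeta^V_b|\le C_\delta M/\sqrt\ell$.

*Gaussian approximation.* Write the inputs and the noise $z'$ of block $b$ as $N\times\ell$ matrices. The input is $\sqrt{\ell\rho}\,\Gamma_b^{1/2}[\mathbf I\ \ 0]O_b$, where $\Gamma_b=\mathbf I+\xi_b/\sqrt\ell$ and $O_b$ is unitary. The matrices $\hat Z_b=Z_b'O_b^H$ are i.i.d. CSCG and independent of the inputs. Let $Q_b$ consist of the first $N$ columns of $\hat Z_b$. Then

$$\zeta_b^V=\alpha\xi_b+\frac{\sqrt\rho\,(\Gamma_b^{1/2}Q_b^H+Q_b\Gamma_b^{1/2})+\ell^{-1/2}(\hat Z_b\hat Z_b^H-\ell\mathbf I)}{1+\rho}.$$

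Replacing $\Gamma_b^{1/2}$ by $\mathbf I$ causes a mean error of at most $C\,\mathbb E|\xi_b|/\sqrt\ell$. The resulting fractions are i.i.d., are independent of the inputs, and have bounded second moments. They converge in law to a white Gaussian vector with variance $(2\rho+1)/(1+\rho)^2=\theta$, so they can be coupled to $\sqrt\theta\,W_b$ with vanishing mean error. Altogether,

$$\zeta_b=\alpha\xi_b+\sqrt\theta\,W_b+e_b,\qquad\sum_b\mathbb E|e_b|=o(1)M \tag{16}$$

as $L\to\infty$, where $o(1)$ does not depend on $R$.

*Cross entropy.* Under $\mathsf Q$, the $\zeta_b$ are i.i.d. normalized Wishart matrices whose density $\varphi_\ell$ is bounded for $\ell\ge N$. The local limit theorem [21, Thm. 19.1] states that normalized i.i.d. sums with finite covariance, and with a bounded density for some number of terms, have densities that converge uniformly to the Gaussian density. Thus

$$-\log\varphi_\ell(t)\ge\tfrac{N^2}2\log2\pi+\tfrac12\min(|t|,2R)^2-\eta .$$

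On the event $\omega_b\le R$, (16) gives

$$\min(|\zeta_b|,2R)^2\ge|T_b|^2-4|W_b|^2\mathbf 1\{|W_b|>R\}-4R|e_b|.$$

The complementary event contributes at most $N^2\Pr(\omega_b>R)$ to $\mathbb E|T_b|^2$. Data processing and (13) therefore give

$$D(Y\|\mathsf Q)\ge-h(\zeta)+\tfrac{MN^2}{2}\log2\pi+\tfrac12\mathbb E|T|^2-\eta M. \tag{17}$$

*Entropy.* Fix $\sigma>0$. By (13) and (16), we have $\sum_b\mathbb E|\zeta_b-T_b|\le\eta M$. Lemma 1(e) gives $\mathcal I((\zeta-T)/\sigma)\le\eta M$, and Lemma 1(a) gives $\mathcal I(T/\sigma)\le CM/\sigma^2$. With an independent $W'$, Lemma 1(d) and (b) yield

$$h(\zeta)\le h(\zeta+\sigma W')\le h(T+\sigma W')+\eta M\le h(T)+\tfrac{MN^2}{2}\log(1+\sigma^2/\theta)+\eta M .$$

Since $\sigma$ is arbitrary, $h(\zeta)\le h(T)+\eta M$. Inserting this into (17) proves the lemma. ∎

### C. Rotation Entropy

**Lemma 4.** Let $\Theta_{i,b}=\sqrt a\,\delta\sum_{c,k}h_c(k\delta)\mathcal A(\tilde\xi_{i+c,b+k})$. Then $I_i\ge\mathcal I(\Theta_i)-(C\delta^{3/2}+\eta)M$.

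*Proof.* Let $\chi_b=1$ if all neighbors of $b$ have $\omega_{i',b'}\le R$, and let $\chi_b=0$ otherwise. By (13),

$$\sum_b\Pr(\chi_b=0)\le C_\delta M/R^2,\qquad H(\chi)\le\eta M .$$

Put $F=(X_i,\chi)$ and drop the index $i$. The noise in (1) has variance $1/2$ per real dimension. Lemma 1(b) and (c) give

$$I_i=\mathcal I\big(\sqrt2\,(U-\mathbf I)X\,\big|\,X\big)\ge\mathcal I\big(\sqrt2\,\chi(U-\mathbf I)X\,\big|\,F\big)$$

where $\chi$ multiplies block $b$ by $\chi_b$.

Suppose $\chi_b=1$ and $L$ is large. The block energy is then at most $2N\rho\ell$, and (15) gives $|J_m|\le C_\delta R/\sqrt\ell$. The operator norm of $U_m-\mathbf I-j\bar J_b$ is at most $|J_m-\bar J_b|+|J_m|^2/2$. By (14), Cauchy–Schwarz, and (11),

$$\mathbb E\sum_b\chi_b\sum_{m\in b}\|(U_m-\mathbf I-j\bar J_b)x_m\|^2\le(C\delta^2+\eta)M. \tag{18}$$

On these blocks we also have $\Theta_b=\sqrt{2\rho\ell}\,\bar J_b$, and every $B\in\mathbb H$ satisfies

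$$\sum_{m\in b}\|Bx_m\|^2=\rho\ell\operatorname{tr}(B\Gamma_bB)\ge\rho\ell\,(1-R/\sqrt\ell)\,|B|^2 .$$

Hence Lemma 1(a), (b), (d) and (18) give

$$\sqrt{(1-R/\sqrt\ell)\,\mathcal I(\chi\Theta|F)}\le\sqrt{I_i}+(C\delta+\eta)\sqrt M .$$

It remains to restore the discarded blocks. Since $|\Theta_b|\le CR$, we have $\sum_b\mathbb E(1-\chi_b)|\Theta_b|\le C_\delta M/R$, and Lemma 1(e) gives $\mathcal I((1-\chi)\Theta|F)\le\eta M$. Also, $\Theta$ is independent of $X_i$, so $\mathcal I(\Theta)\le\mathcal I(\Theta|F)+H(\chi)$. Another use of Lemma 1(d) gives

$$\sqrt{\mathcal I(\Theta)}\le(1+\eta)\sqrt{I_i}+(C\delta+\eta)\sqrt M .$$

Now square both sides and use (10). ∎

### D. Large Dispersion Limit

We have $\Theta_i=\sum_cB_c\tilde\xi_{i+c}$, where $B_c$ is the tensor product of $\sqrt a\,\mathcal A$ and a circulant matrix with taps $\delta h_c(k\delta)$. These matrices are normal and commute. The eigenvalues of $\mathbf G$ are $a_rG_\delta(\nu/(\delta M))$ for $\nu$ modulo $M$, where

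$$G_\delta(f)=\sum_c\Big|\delta\sum_kh_c(k\delta)e^{j2\pi fk\delta}\Big|^2 .$$

Combine (9) with Lemmas 2–4, divide by $KNn/L$, and let $n\to\infty$. We obtain

$$\liminf_{n\to\infty}\frac{L}{KNn}\sum_i\Xi_i\ge\frac1N\sum_r\int_{-1/(2\delta)}^{1/(2\delta)}\psi_{\rm opt}(a_rG_\delta(f))\,df-C\sqrt\delta-\frac\eta\delta. \tag{19}$$

Let $L\to\infty$, then $R\to\infty$, and then $\delta_0\to0$. Since $G_\delta\to G$ pointwise, Fatou's lemma shows that the lower limit of the right side is at least $\Delta_{\rm opt}$. This is the converse for Theorem 1(a).

For i.i.d. CSCG inputs, the $\tilde\xi_{i,b}$ are i.i.d. outside the padded blocks. By the central limit theorem (CLT) and the tail bound following (12), they can be coupled to independent standard Gaussian vectors with mean square error $\eta$. The $B_c$ have bounded norm, so Lemma 1(a) and (d) give $\mathcal I(\Theta_i)\ge\operatorname{tr}\psi_{\rm iid}(\mathbf G)-\eta M$. By (9) and Lemma 4, (19) now holds with $\psi_{\rm iid}$. This is the upper bound in Theorem 1(b).

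## VI. Achievable Rates

### A. Shaped Inputs

Let $s_r:\mathbb R\to[\epsilon,1]$ be even and piecewise continuous, equal to 1 outside a bounded interval, and the same for all $r<N^2$. Each user sends i.i.d. frames of $n_0=PL$ symbols, where $P>2\Lambda$ is an integer. In this section, constants $C$ do not depend on $P$, while constants $C_P$ may.

For a frame $u=(u_1,\dots,u_{n_0})$ and $-n_0/2<\nu\le n_0/2$, define

$$\hat q_r(\nu)=n_0^{-1/2}\sum_m\langle E_r,u_mu_m^H-\mathbf I\rangle\,e^{-j2\pi\nu m/n_0}$$

$$\Phi(u)=\exp\Big(-\frac12\sum_{r,\nu}\Big(\frac1{s_r(\nu/P)}-1\Big)|\hat q_r(\nu)|^2\Big). \tag{20}$$

Draw i.i.d. standard CSCG frames and accept each with probability $\Phi(u)$. This is a soft form of sequence selection [9]. Transmit $x=\sqrt{\rho'}\,u$, where $\rho'$ makes the average power per channel equal to $\rho$.

The law of $u$ is invariant under cyclic shifts and under a common unitary transformation of all $u_m$. Hence $\mathbb E[x_mx_m^H]=\rho\mathbf I$ and $\mathbb Eq_m=0$.

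The number of terms in (20) does not grow with $L$. Before selection, the $\hat q_r(\nu)$ converge to independent unit-variance Gaussian variables, apart from conjugate symmetry. The density of $u$ relative to the CSCG law is therefore at most $C_P$. It follows that $\rho'\to\rho$, and that

$$\sigma_r(\nu):=(\rho'/\rho)^2\,\mathbb E|\hat q_r(\nu)|^2\le C_P,\qquad \sigma_r(\nu)\to s_r(\nu/P) \tag{21}$$

for each fixed $\nu$ as $L\to\infty$.

### B. Cost of Shaping

Consider one frame $(X,Y)$ of one user, and let $V=X+Z$. Conditioning on the rotations gives $h(Y)\ge h(V)$. Let $\mathsf Q'$ be the i.i.d. CSCG law with variance $1+\rho'$. Since $V$ has power $1+\rho$ per channel, we have

$$h(V)-h(Z)\ge n_0N\log(1+\rho)-D(V\|\mathsf Q'). \tag{22}$$

The likelihood ratio of $V$ with respect to $\mathsf Q'$ is $\mathbb E[\Phi(u)|V]/\mathbb E\Phi(u)$, where the expectations are taken before selection. Under that law, write

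$$u=\sqrt{\alpha'}\,\hat V+\sqrt{1-\alpha'}\,\hat Z$$

where $\alpha'=\rho'/(1+\rho')$, $\hat V=V/\sqrt{1+\rho'}$, and $\hat Z$ is independent standard CSCG.

Each statistic in (20) is $\alpha'$ times the same statistic of $\hat V$, plus a remainder. Given $\hat V$, the remainder is a sum of independent centered terms. By the law of large numbers, its conditional covariance converges in probability to that of white noise with variance $2\alpha(1-\alpha)+(1-\alpha)^2=\theta$. Lyapunov's condition also holds in probability.

The function $\Phi$ is bounded and Lipschitz in the statistics. The conditional CLT thus shows that the likelihood ratio converges in law to that of the limiting Gaussian model. In that model, selection changes the variance of a statistic of $\hat V$ from 1 to $\theta+\alpha^2s_r(\nu/P)$. The likelihood ratio is bounded, so

$$\lim_{L\to\infty}D(V\|\mathsf Q')=\sum_{r,\nu}d\big(s_r(\nu/P)\big). \tag{23}$$

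### C. Cost of Rotation

Write $J_m=J_m^{\rm cyc}+J_m^{\rm edge}$, where $J^{\rm cyc}$ is (2) with time taken modulo $n_0$ within the frame. Then $J^{\rm edge}_m=0$ except at $O(L)$ times near the frame boundaries.

Each coordinate of $J_m^{\rm edge}$ is a sum of boundedly many linear statistics of single frames. Their weights have squared norm at most $C/L$. By bounded variation, their squared Fourier coefficients are at most $CP/(L\nu^2)$. The covariance of each coordinate of $(q_m)$ within a frame is circulant, with eigenvalues at most $\sigma_r(\nu)$.

Use the limit in (21) for bounded $|\nu|$, and the bound $C_P$ for the tail. This gives $\mathbb E|J_m^{\rm edge}|^2\le C/L$ for $L$ large. The bounded density also gives $\mathbb E|J_m|^4\le C_P/L^2$. Since $J$ is independent of $X$, we have, for $L$ large,

$$\mathbb E\|(U-\mathbf I-jJ^{\rm cyc})X\|^2\le C. \tag{24}$$

The quadratic form $(B_m)_m\mapsto2\sum_m\|B_mx_m\|^2$ has mean $2\rho\sum_m|B_m|^2$. Lemma 1(a), concavity of $\log\det$, and Hadamard's inequality in the Fourier basis give

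$$\begin{aligned}
\mathcal I(\sqrt2\,jJ^{\rm cyc}X\,|\,X)&\le\tfrac12\log\det\big(\mathbf I+2\rho\operatorname{Cov}J^{\rm cyc}\big)\\
&\le\sum_{r,\nu}\tfrac12\log\big(1+a_r\sigma_r(\nu)G_{1/L}(\nu/P)\big).
\end{aligned}\tag{25}$$

Bounded variation gives $G_{1/L}(f)\le C/(1+f^2)$ for $|f|\le L/2$. By (21) and dominated convergence, the last sum tends to

$$\Psi_P=\sum_r\sum_{\nu\in\mathbb Z}\tfrac12\log\big(1+a_rs_r(\nu/P)G(\nu/P)\big).$$

We have $I(X;Y)=h(Y)-h(Z)-\mathcal I(\sqrt2(U-\mathbf I)X|X)$. Thus (22)–(25) and Lemma 1(d) give

$$\limsup_{L\to\infty}\big[n_0N\log(1+\rho)-I(X;Y)\big]\le\sum_{r,\nu}d\big(s_r(\nu/P)\big)+\big(\sqrt{\Psi_P}+C\big)^2. \tag{26}$$

The frames form a stationary, finitely dependent sequence. Random coding therefore achieves $I(X;Y)$ per frame for all users at once. Appending a vanishing fraction of zeros enforces the codeword energy constraint.

Divide (26) by $NP$ and let $P\to\infty$. The resulting loss coefficient is

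$$\frac1N\sum_r\int\Big[d(s_r(f))+\tfrac12\log\big(1+a_rG(f)s_r(f)\big)\Big]df. \tag{27}$$

Choosing $s_r\equiv1$ gives i.i.d. CSCG inputs and completes Theorem 1(b).

For Theorem 1(a), let $s_r(f)$ be the larger of $\epsilon$ and the minimizer in (3) at $g=a_rG(f)$ when $|f|\le1/\epsilon$, and let $s_r(f)=1$ otherwise. The integrand in (27) is at most $a_rG(f)$. Letting $\epsilon\to0$ gives $\Delta_{\rm opt}$.

### D. Minimum Distance Decoding

The decoder uses the metric $\mathsf q(x,y)=\pi^{-n_0N}e^{-\|y-x\|^2}$. Its average over the input law is the density $p_V(y)$. The standard random coding bound for mismatched decoding [22] shows that the following rate per frame is achievable:

$$\mathbb E\log\frac{\mathsf q(X,Y)}{p_V(Y)}\ge h(V)-h(Z)-\mathbb E\|(U-\mathbf I)X\|^2 .$$

Here we used $-\mathbb E\log p_V(Y)\ge h(Y)\ge h(V)$. We also have

$$\mathbb E\|J^{\rm cyc}X\|^2\le\tfrac12\sum_{r,\nu}a_r\sigma_r(\nu)G_{1/L}(\nu/P).$$

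By (24), the bounds (26) and (27) now hold with each $\frac12\log(1+gs)$ replaced by $gs/2$. Optimizing the $s_r$ as before gives $\Delta_{\rm md}$ and completes the proof of Theorem 1. ∎

## VII. Numerical Results

We evaluate the leading terms for the 1000 km link of [1], with $S=2$ and $\mathcal C=\{\pm1,\pm2\}$. We assume $\kappa=1$ and a launch power of $-8$ dBm. This gives $L\approx341$, $\rho\approx537$, $\phi\approx0.20$, and $\bar\Pi\approx0.329$. The numbers below come from asymptotic formulas and are not bounds for the fiber.

By (6), the rotation costs about 0.14 bits/s/Hz/channel with i.i.d. Gaussian inputs and ideal tracking. It costs about 0.12 bits/s/Hz/channel with the best codes. The simulated single-carrier rate in [1] is about 0.83 bits/s/Hz/channel below $\log_2(1+\mathrm{SNR})$ at this power. This suggests that most of that gap has other causes, such as the residual additive interference.

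The notch threshold is $g_0\approx267$. At $f=0$, the 15 traceless processes have $g\approx174$ and the total power process has $g\approx4350$. The optimal spectrum therefore has a notch only for the total power.

## VIII. Conclusions

We determined the sum capacity of a symmetric SDM-CRAN network up to $o(1/L)$ for any fixed number of modes, SNR, and nonlinear phase. At this order, spectral shaping of the matrices $xx^H$ can replace tracking of all $4S^2$ rotation processes. For IDA at high SNR, combining the two removes a fraction $1-8/(3\pi)$ of the loss that ideal tracking leaves, and no code removes more.

The results are for the model (1)–(2). They do not cover input-dependent additive interference, the frequency dependence of the rotation within a WDM channel, or networks in which users have different neighborhoods. The selection rule (20) also moves complexity to the transmitter, since its acceptance probability decays exponentially in $P$. Efficient encoders with the spectrum (5), and an extension of Lemma 2 to multi-carrier transmission, remain open.
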